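\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,url}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\C}{{\mathbb C}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\St}{{\mathbb S}}
\newcommand{\bA}{{\mathbf A}}
\newcommand{\ii}{{\mathrm i}}
\newcommand{\dd}{\,{\mathrm d}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title[Functions of several Kronecker sums]{A lower bound for the multivariate Crouzeix inequality on functions of several Kronecker sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The constant in the Crouzeix--Kressner bound for a function of $d$ matrices grows exponentially with $d$, but it equals $2$ for functions of one linear combination of the variables. We show that this independence of $d$ is lost for two linear combinations. For $k$ real linear forms, the constant is at least the square root of the number of vertices of the zonotope that they define, which is of order $d^{(k-1)/2}$ for generic forms and fixed $k$. When the numerical ranges are replaced by vertical strips, we prove an upper bound of order $d^{k-1}$. On the unit strip we also find the exact order, $\sqrt d$, for a function of $x_1+\cdots+x_d$ multiplied by a real exponential weight. For the numerical ranges themselves, polynomials of degree $n$ in $k\ge2$ forms, and arbitrary $d$, the optimal constant grows like $n^{\Theta(k)}$.
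\end{abstract}

\maketitle

\section{Introduction}

Let $W(A)=\{v^*Av:\|v\|_2=1\}$ denote the numerical range of a square matrix $A$. Given square matrices $\bA=(A_1,\ldots,A_d)$, let $\hat A_j$ be the Kronecker product that has $A_j$ in position $j$ and identities elsewhere. These matrices commute, and $F\{\bA\}$ denotes the value of an analytic function $F$ at $(\hat A_1,\ldots,\hat A_d)$. We write $\|\cdot\|_2$ for the Euclidean and the spectral norm, and $\|F\|_\Omega$ for the supremum of $\|F\|_2$ on $\Omega$.

Crouzeix and Kressner~\cite{CK} bound $\|F\{\bA\}\|_2$ by applying the matrix-valued form of the Crouzeix--Palencia inequality~\cite{CP} once in each variable, which costs $(1+\sqrt2)^d$. It is now known that $\|P(A)\|_2\le2\|P\|_{W(A)}$ for every matrix-valued polynomial $P$~\cite[Theorem~1.1]{OpenAI}. Their argument therefore gives
\begin{equation}\label{eq:ck}
 \|F\{\bA\}\|_2\le 2^d\,\|F\|_{W(A_1)\times\cdots\times W(A_d)}
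\end{equation}
for all matrix-valued $F$ analytic near the product, and their example $F(x)=x_1\cdots x_d$ shows that $2^d$ is optimal. Any further improvement has to use the structure of $F$.

One such improvement is recorded in~\cite{CK}. If $F(x)=g(x_1+\cdots+x_d)$, then $F\{\bA\}$ is a function of the Kronecker sum $\hat A_1+\cdots+\hat A_d$. The numerical range of this sum is $W(A_1)+\cdots+W(A_d)$, as shown by Starke~\cite[Corollary~3.2]{Starke} for $d=2$. Hence $2^d$ can be replaced by $2$. This suggests that the constant is governed by the number of linear combinations on which $F$ depends, and not by $d$. The aim of this work is to show that it is not, and to measure the failure.

To see the simplest instance, consider
\begin{equation}\label{eq:example}
 F(x)=\sum_{i=0}^d\theta_i\exp\Big(\sum_{j=1}^d(2i-2j+1)x_j-\sum_{j=1}^d|2i-2j+1|\Big),\qquad \theta_i=\pm1 .
\end{equation}
This function depends only on $\sum_jx_j$ and $\sum_j(2j-1)x_j$. We construct a real tridiagonal matrix $A$, of size polynomial in $d$, and signs $\theta_i$ for which
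\[
 \|F\{A,\ldots,A\}\|_2\ge\tfrac12\sqrt{d+1},\qquad \|F\|_{W(A)^d}\le2.2 .
\]

For the general statement, let $L\in\R^{k\times d}$ have rank $k$ and no zero column. Let $K(L)$ be the smallest constant that can replace $2^d$ in~\eqref{eq:ck} for all matrices and all scalar functions of the form $F(x)=g(Lx)$. Let $N(L)$ be the number of vectors in $\{-1,1\}^d$ that occur as sign vectors of elements of $\operatorname{range}(L^T)$. Equivalently, $N(L)$ is the number of vertices of the zonotope $L[-1,1]^d$. Our main result (Theorem~\ref{thm:main}) is
\begin{equation}\label{eq:main}
 K(L)\ge\sqrt{N(L)} .
\end{equation}
If any $k$ columns of $L$ are linearly independent, then~\cite{Cover}
\[
 N(L)=N_{d,k}:=2\sum_{i=0}^{k-1}\binom{d-1}{i},
\]
so $K(L)$ is at least of order $d^{(k-1)/2}$ for fixed $k$. Another consequence is that Starke's observation accounts for all cases of boundedness: $K(L)$ stays bounded on a family of real matrices $L$ if and only if the number of distinct column directions does (Corollary~\ref{cor:dichotomy}).

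Our examples have their numerical ranges in the strip $\St=\{z\in\C:|\re z|<1\}$. Let $K^\St(L)\le K(L)$ be the best constant in
\[
 \|F\{\bA\}\|_2\le K^\St(L)\,\|F\|_{\St^d},\qquad W(A_j)\subset\St,\quad F(x)=g(Lx),
\]
and let $K^\St_{d,k}$ be its supremum over $L$. Scaling the columns of $L$ accounts for strips of different widths. In Section~\ref{sec:strips} we prove
\begin{equation}\label{eq:two}
 \sqrt{N_{d,k}}\le K^\St_{d,k}\le3^kN_{d,k}.
\end{equation}
On strips, $\log K^\St_{d,k}$ is thus of exact order $k\log(2d/k)$, uniformly for $2\le k\le d$. The function~\eqref{eq:example} has the form $e^{a\cdot x}g(x_1+\cdots+x_d)$ with $a\in\R^d$. For this class we show in Section~\ref{sec:sharp} that the best constant on $\St^d$ has exact order $\sqrt d$, although the two factors separately admit the constants $1$ and $2$. Section~\ref{sec:poly} returns to the numerical ranges themselves and gives two-sided bounds for polynomials of given degree.

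We do not determine the exact exponent of $d$ in~\eqref{eq:two}. Nor do we know whether $K(L)$, with arbitrary numerical ranges and no bound on the degree, is polynomial in $d$ for fixed $k\ge2$.

\subsubsection*{Related work}
The scalar Crouzeix conjecture was proved by Jin~\cite{Jin} and by Lorist and Schwenninger~\cite{LS}, and the matrix-valued version in~\cite{OpenAI}. We use the latter only in upper bounds. With the constant $1+\sqrt2$ from~\cite{CK} instead, $3^k$ in~\eqref{eq:two} becomes $(2+\sqrt2)^k$ and $2^m$ in Corollary~\ref{cor:dichotomy} becomes $(1+\sqrt2)^m$. As far as we know, the best lower bound previously available for $k$ forms was the value $2^k$ given by the product example in~\cite{CK}.

Bounds on a single strip go back to Crouzeix and Delyon~\cite{CD}. Tsikalas~\cite{Tsikalas} used weighted shifts to show that the constant of the quantum annulus is at least $2$, and Putinar and Tsikalas~\cite[Proposition~5.6]{PT} adapted this example to the strip. The matrix in Section~\ref{sec:matrix} discretizes a weighted translation of the same kind. Doubly commuting tuples on products of annuli are studied in~\cite{PPT}.

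Von Neumann's inequality on the Euclidean ball fails for general commuting tuples, up to any constant~\cite{Arveson}. Our lower bound has a similar mechanism, in that it adds up many functions that peak at different parts of the boundary. The difference is that our matrices act on separate Kronecker factors, so that~\eqref{eq:ck} holds for them.

\medskip
Throughout, $c$ denotes a positive absolute constant that may change from one occurrence to the next, and $\xi\cdot x=\sum_j\xi_jx_j$.

\section{Norm estimate for the exponential of a tridiagonal matrix}\label{sec:matrix}

If $W(A)\subset\St$, then $\|e^{sA}\|_2\le e^{|s|}$ for all real $s$. We need one vector for which this is nearly an equality in both time directions.

\begin{lemma}\label{lem:matrix}
Let $0<\varepsilon\le1/2$ and $R\ge1$. There are a real tridiagonal matrix $A$ with $W(A)\subset\St$ and a unit vector $v$ such that
\[
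 \|e^{sA}v\|_2\ge(1-\varepsilon)e^{|s|}\qquad\text{for }|s|\le R .
\]
The matrix has norm at most $cR^{1/2}\varepsilon^{-2}$ and size at most $cR^{3/2}\varepsilon^{-2}$.
\end{lemma}

\begin{proof}
Set $\eta=\varepsilon/6$ and $\omega(t)=\sqrt{t^2+\eta^2}$. Fix a smooth real function $\psi$ with support in $(-1,1)$ and $\int\psi^2=1$. The function
\[
 u(s,t)=e^{\omega(t)}\psi\big((t-s)/\eta\big)
\]
solves $\partial_su=-\partial_tu+\omega'u$. On its support we have $|s|-\eta\le\omega(t)\le|s|+2\eta$. Since $|\omega^{(m)}|\le c\eta^{1-m}$ for $m=1,2,3$, it follows that $|\partial_t^3u|\le c\eta^{-3}e^{|s|}$.

Let $h=c_0\eta^2R^{-1/2}$, with a small absolute constant $c_0\le1$. On the grid points $t_i=ih$ in $[-R-1,R+1]$ define
\[
 (Aw)_i=\frac{w_{i-1}-w_{i+1}}{2h}+\omega'(t_i)w_i ,
\]
where entries outside the grid are zero. The symmetric part of $A$ is diagonal with entries in $(-1,1)$, so $W(A)\subset\St$. The bounds on the norm and the size are immediate.

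For $|s|\le R$ let $w(s)$ have the entries $(h/\eta)^{1/2}u(s,t_i)$; note that $u(s,\cdot)$ vanishes outside $[-R-1,R+1]$. The Riemann sum $(h/\eta)\sum_i\psi((t_i-s)/\eta)^2$ equals $1+O(h/\eta)$. For small $c_0$ this gives
\[
 \|w(s)\|_2\ge(1-\eta)e^{|s|-\eta},\qquad\|w(0)\|_2\le e^{3\eta}.
\]
The vector $w'(s)-Aw(s)$ consists of the errors of the central difference. It has at most $5\eta/h$ nonzero entries, each of modulus at most $c(h/\eta)^{1/2}h^2\eta^{-3}e^{|s|}$. Variation of constants and $\|e^{sA}\|_2\le e^{|s|}$ now yield
\[
 \|w(s)-e^{sA}w(0)\|_2\le cRh^2\eta^{-3}e^{|s|}\le\eta e^{|s|}
\]
for small $c_0$. Hence $\|e^{sA}w(0)\|_2\ge(1-3\eta)e^{|s|}$. With $v=w(0)/\|w(0)\|_2$ the claim follows from $(1-3\eta)e^{-3\eta}\ge1-6\eta$.
\end{proof}

\section{Lower bound for functions of several Kronecker sums}\label{sec:lower}

Exponentials whose frequencies lie in different orthants peak on different parts of the boundary of $\St^d$. By Lemma~\ref{lem:matrix}, they can nevertheless all act with almost full norm on the same vector.

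\begin{lemma}\label{lem:signs}
Let $\Xi\subset\R^d$ consist of $N$ vectors with pairwise distinct sign vectors and with $0<\lambda\le|\xi_j|\le R$ for all $\xi\in\Xi$ and all $j$. Let $A$ be the matrix from Lemma~\ref{lem:matrix}. Then there are signs $\theta_\xi=\pm1$ such that $F(x)=\sum_{\xi\in\Xi}\theta_\xi e^{\xi\cdot x-\|\xi\|_1}$ satisfies
\[
 \|F\{A,\ldots,A\}\|_2\ge(1-\varepsilon)^d\sqrt N,\qquad\|F\|_{\St^d}\le1+Ne^{-2\lambda}.
\]
\end{lemma}

\begin{proof}
The vectors $y_\xi=\bigotimes_je^{-|\xi_j|}e^{\xi_jA}v$ have norm at least $(1-\varepsilon)^d$, and
\[
 F\{A,\ldots,A\}(v\otimes\cdots\otimes v)=\sum_\xi\theta_\xi y_\xi .
\]
The mean of $\|\sum_\xi\theta_\xi y_\xi\|_2^2$ over all choices of signs is $\sum_\xi\|y_\xi\|_2^2$, which proves the first claim.

The sum of the moduli of the terms of $F$ is a convex function of $\re x$, so it is largest at a vertex of $[-1,1]^d$. Therefore
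\begin{equation}\label{eq:vertex}
 \|F\|_{\St^d}\le\max_{b\in\{-1,1\}^d}\sum_{\xi\in\Xi}e^{-2\lambda\delta(b,\xi)},
\end{equation}
where $\delta(b,\xi)$ counts the indices $j$ with $b_j\xi_j<0$. For each $b$, at most one $\xi$ has $\delta(b,\xi)=0$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $L\in\R^{k\times d}$ have rank $k$ and no zero column. Then
\[
 K(L)\ge K^\St(L)\ge\sqrt{N(L)} .
\]
The lower bound already holds when $A_1=\cdots=A_d$ is real and tridiagonal.
\end{theorem}

\begin{proof}
For each of the $N(L)$ sign vectors choose one $\xi\in\operatorname{range}(L^T)$ that realizes it, scaled so that $\min_j|\xi_j|\ge\lambda$. The function $F$ of Lemma~\ref{lem:signs} then has the form $g(Lx)$, and $\|F\|_{W(A)^d}\le\|F\|_{\St^d}$. Let $\lambda\to\infty$ and $\varepsilon\to0$.
\end{proof}

\begin{corollary}\label{cor:dichotomy}
If the columns of $L$ span exactly $m$ distinct lines, then
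\[
 \sqrt{2m}\le K(L)\le2^m .
\]
\end{corollary}

\begin{proof}
For $k=1$ we have $m=1$ and $N(L)=2$. For $k\ge2$, a generic plane in $\R^k$ meets the $m$ hyperplanes orthogonal to the columns in $m$ distinct lines. The $2m$ sectors between these lines have distinct sign vectors, so $N(L)\ge2m$.

For the upper bound, group parallel columns. Then $g(Lx)$ is a function of $m$ sums $\sum_{j\in J}\beta_jx_j$ over disjoint index sets $J$. The corresponding Kronecker sums act on different factors and have the numerical ranges $\sum_{j\in J}\beta_jW(A_j)$. Apply~\eqref{eq:ck} to these $m$ matrices.
\end{proof}

We can now justify the example from the introduction.

\begin{corollary}\label{cor:example}
For every $d$ there are signs $\theta_i$ and a real tridiagonal matrix $A$ with $W(A)\subset\St$, norm at most $cd^{5/2}$ and size at most $cd^{7/2}$, such that the function~\eqref{eq:example} satisfies
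\[
 \|F\{A,\ldots,A\}\|_2\ge\tfrac12\sqrt{d+1},\qquad\|F\|_{\St^d}\le2.2 .
\]
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:signs} to the vectors
\begin{equation}\label{eq:stair}
 \xi^{(i)}=(2i-2j+1)_{j=1}^d,\qquad i=0,\ldots,d,
\end{equation}
with $\lambda=1$, $R=2d$ and $\varepsilon=1/(2d)$. Given $b$, let $i_0$ minimize $\delta(b,\xi^{(i)})$. The sign vectors of $\xi^{(i)}$ and $\xi^{(i_0)}$ differ in $|i-i_0|$ places, so $2\delta(b,\xi^{(i)})\ge|i-i_0|$. By~\eqref{eq:vertex}, $\|F\|_{\St^d}\le\sum_{n\in\mathbb Z}e^{-|n|}<2.2$.
\end{proof}

\section{Upper bound on strips}\label{sec:strips}

In this section and the next, $W(A_j)\subset\St$ for all $j$, and functions may take values in the square matrices of any size. By an \emph{exponential sum} we mean a finite sum $F(x)=\sum_\xi f_\xi e^{\xi\cdot x}$ with frequencies $\xi\in\R^d$. For such a sum,
\[
 F\{\bA\}=\sum_\xi f_\xi\otimes\bigotimes_je^{\xi_jA_j}.
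\]
The following standard approximation allows us to work with exponential sums only.

\begin{lemma}\label{lem:approx}
Let $a\in\R^d$, and let $F(x)=e^{a\cdot x}g(Lx)$ be bounded and analytic on $\St^d$. Then $F$ is a locally uniform limit of exponential sums $F_n$ with frequencies in $a+\operatorname{range}(L^T)$ and $\limsup_n\|F_n\|_{\St^d}\le\|F\|_{\St^d}$.
\end{lemma}

\begin{proof}
The function $g$ is defined on the tube $L(-1,1)^d+\ii\R^k$. A bound on $\|F\|_{\St^d}$ is equivalent to a bound on $\|g(z)\|_2$ that depends only on $\re z$. Multiplying $g$ by $e^{\varepsilon z\cdot z}$ makes it decay like a Gaussian in $\im z$, at the price of a factor $1+O(\varepsilon)$. Next, sum the translates by the lattice $\ii p\mathbb Z^k$. As $p\to\infty$, this periodization converges locally uniformly to the damped function, and its price tends to $1$. Finally, the Fej\'er means of the periodic function are averages of its imaginary translates. They are exponential sums, and they converge to it locally uniformly.
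\end{proof}

For $s\in\R$ and $\sigma\in\{-1,0,1\}$ put
\[
 Q_j(s)=e^{-2|s|}e^{-sA_j^*},\qquad
 P_{j,\sigma}(s)=\begin{cases}e^{sA_j}&\text{if }\sigma s\ge0,\\ Q_j(s)&\text{if }\sigma s<0.\end{cases}
\]
For $\tau\in\{-1,0,1\}^d$ and an exponential sum $F$ define
\[
 \Theta_\tau(F)=\sum_\xi f_\xi\otimes\bigotimes_jP_{j,\tau_j}(\xi_j).
\]
In particular, $\Theta_0(F)=F\{\bA\}$.

\begin{lemma}\label{lem:poisson}
If $\tau$ has exactly $i$ zero entries, then $\|\Theta_\tau(F)\|_2\le2^i\|F\|_{\St^d}$.
\end{lemma}

\begin{proof}
For $\sigma=\pm1$, let $\mu_{j,\sigma}(t)$ be the Hermitian part of $\frac\sigma\pi((\sigma+\ii t)I-A_j)^{-1}$. This is the Poisson kernel of a half-plane that contains $W(A_j)$. It is positive semidefinite and $O(t^{-2})$. Writing the resolvent as a Laplace integral and inverting the Fourier transform gives
\[
 P_{j,\sigma}(s)=\int_\R e^{s(\sigma+\ii t)}\mu_{j,\sigma}(t)\dd t,\qquad\int_\R\mu_{j,\sigma}(t)\dd t=I .
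\]
Hence $\Theta_\tau(F)=\int\Phi(t)\otimes\mu(t)\dd t$, up to the order of the factors. Here $\mu$ is the Kronecker product of the kernels $\mu_{j,\tau_j}(t_j)$ with $\tau_j\ne0$. The matrix $\Phi(t)$ arises from $F$ by setting $x_j=\tau_j+\ii t_j$ for these $j$ and inserting $A_j$ for the other $i$ variables. By~\eqref{eq:ck}, $\|\Phi(t)\|_2\le2^i\|F\|_{\St^d}$. The integral is the compression of multiplication by $\Phi\otimes I$ through the isometry $v\mapsto(I\otimes\mu^{1/2})v$, so it obeys the same bound.
\end{proof}

Let $\mathcal V=\operatorname{range}(L^T)$, and let $\mathcal T\subset\{-1,0,1\}^d$ be the set of sign vectors of elements of $\mathcal V$. The elements with sign vector $\tau$ form a relatively open polyhedral cone, whose dimension we denote by $\dim\tau$. These cones correspond to the faces of the zonotope. The next identity is a matrix version of the Euler-type relations for valuations on polytopes; see~\cite{Sallee}.

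\begin{lemma}\label{lem:euler}
For every $\xi\in\mathcal V$,
\[
 \sum_{\tau\in\mathcal T}(-1)^{\dim\tau}\bigotimes_jP_{j,\tau_j}(\xi_j)=(-1)^k\bigotimes_jQ_j(\xi_j).
\]
\end{lemma}

\begin{proof}
Write $E_j=e^{\xi_jA_j}$ and $D_j=Q_j(\xi_j)-E_j$. Then $P_{j,\tau_j}(\xi_j)$ equals $E_j+D_j$ if $\tau_j\xi_j<0$, and $E_j$ otherwise. Expand the left-hand side into Kronecker products with the factor $D_j$ for $j\in J$ and $E_j$ for $j\notin J$, where $J\subset\{j:\xi_j\ne0\}$. The coefficient belonging to $J$ is the sum of $(-1)^{\dim\tau}$ over the cones contained in
\[
 \{\zeta\in\mathcal V:\ \zeta_j\xi_j<0\text{ for all }j\in J\}.
\]
These cones partition the set, which is convex and open in $\mathcal V$ and contains $-\xi$. By Euler's relation the coefficient is therefore $(-1)^k$, whatever $J$ is. Since $D_j=0$ when $\xi_j=0$, summing over $J$ gives $(-1)^k\bigotimes_j(E_j+D_j)$.
\end{proof}

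\begin{theorem}\label{thm:strips}
For $1\le k\le d$ we have $\sqrt{N_{d,k}}\le K^\St_{d,k}\le3^kN_{d,k}$. The upper bound also holds for matrix-valued functions.
\end{theorem}

\begin{proof}
The lower bound is Theorem~\ref{thm:main}. For the upper bound, Lemma~\ref{lem:approx} lets us assume that $F(x)=g(Lx)$ with an exponential sum $g$. For fixed $g$, both $F\{\bA\}$ and
\[
 \|F\|_{\St^d}=\sup\{\|g(Lb+\ii t)\|_2:\ b\in[-1,1]^d,\ t\in\R^k\}
\]
depend continuously on the rank-$k$ matrix $L$. We may thus assume that any $k$ columns of $L$ are independent.

A nonzero $\tau\in\mathcal T$ then has $i\le k-1$ zero entries. Fixing their positions leaves $d-i$ hyperplanes in general position in a space of dimension $k-i$. The number of such $\tau$ is therefore
\[
 \binom diN_{d-i,k-i}=\frac{2d}{d-i}\sum_{m=i}^{k-1}\binom{d-1}m\binom mi
 \le\frac k{k-i}\binom{k-1}iN_{d,k}=\binom kiN_{d,k}.
\]
Set $\beta=(3^k-2^k)N_{d,k}$. Separating the term $\tau=0$ in Lemma~\ref{lem:euler} and using Lemma~\ref{lem:poisson} for the others, we obtain
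\[
 F\{\bA\}=\Psi+(-1)^kG\{\bA\}^*,\qquad\|\Psi\|_2\le\beta\|F\|_{\St^d},
\]
where $G(x)=\sum_\xi f_\xi^*e^{-2\|\xi\|_1}e^{-\xi\cdot x}$. The frequencies of $G$ lie in $\mathcal V$. Moreover $\|G\|_{\St^d}\le\|F\|_{\St^d}$, because
\[
 G(x)^*=\int_{\R^d}F(-\bar x+\ii t)\prod_j\frac{2\dd t_j}{\pi(4+t_j^2)} .
\]

We finish with the argument of Ransford and Schwenninger~\cite{RS}. Fix $\bA$ and the size of the coefficients, and let $\kappa\in[1,2^d]$ be the best constant for exponential sums with frequencies in $\mathcal V$. If $\|F\|_{\St^d}\le1$ and $T=F\{\bA\}$, then
\[
 TT^*T=T\Psi^*T+(-1)^k(FGF)\{\bA\},
\]
and the frequencies of $FGF$ lie in $\mathcal V$. Hence $\|T\|_2^3\le\beta\kappa^2+\kappa$. Taking the supremum over $F$ gives $\kappa^2\le\beta\kappa+1$, so $\kappa\le\beta+1\le3^kN_{d,k}$.
\end{proof}

We have $\max\{2^k,(d/k)^{k-1}\}\le N_{d,k}\le2(ed/k)^k$. Hence, for $2\le k\le d$, the theorem determines $\log K^\St_{d,k}$ up to absolute factors as $k\log(2d/k)$.

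\section{Sharp order for weighted functions of a Kronecker sum}\label{sec:sharp}

We now show that the growth in Corollary~\ref{cor:example} is the largest possible on $\St^d$ among functions $e^{a\cdot x}g(x_1+\cdots+x_d)$. Put $s_j=-a_j$. By Lemma~\ref{lem:approx} it suffices to study finite sums
\begin{equation}\label{eq:weighted}
 F(x)=\sum_sf_s\exp\Big(\sum_j(s-s_j)x_j\Big),
\end{equation}
and in this section we call the real numbers $s$ with $f_s\neq0$ the frequencies of $F$. We split $F$ into blocks of frequencies, as is customary for weighted spaces of analytic functions~\cite{Lusky}, and then show that the blocks are almost orthogonal up to small errors.

For a function $\chi$ on $\R$, let $F_\chi$ be the sum~\eqref{eq:weighted} with coefficients $\chi(s)f_s$. If $\chi(s)=\int e^{\ii st}\dd\nu(t)$, then $F_\chi$ is an integral of imaginary translates of $F$, and $\|F_\chi\|_{\St^d}\le\|\nu\|\,\|F\|_{\St^d}$. We have $\|\nu\|=1$ for all translates and dilates of the hat function $\Lambda(s)=(1-|s|)_+$.

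\begin{lemma}\label{lem:blocks}
Let $F$ be of the form~\eqref{eq:weighted} with $\|F\|_{\St^d}\le1$.
\begin{enumerate}
\item[(a)] If the frequencies lie in $[p,q]$ and $s_j\in(p,q)$ for exactly $n$ indices $j$, then $\|F\{\bA\}\|_2\le e^{2n(q-p)}$.
\item[(b)] If the frequencies lie in $[p-1,p+1]$ and $|s_j-p|<1$ for exactly $n\ge1$ indices $j$, then $\|F\{\bA\}\|_2\le c\sqrt n$.
\item[(c)] Let $\rho_p(s)=\min\{1,(s-p)_+\}$. If $|s_j-p|\le2$ for some $j$, then $\|F_{\rho_p}\|_{\St^d}\le c$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\tilde F$ arise from $F$ by moving the $n$ points $s_j\in(p,q)$ to $p$. Then $F=\tilde Fe^{b\cdot x}$ with a real vector $b$ satisfying $\|b\|_1\le n(q-p)$. Thus $\|\tilde F\|_{\St^d}\le e^{n(q-p)}$ and $\|F\{\bA\}\|_2\le e^{n(q-p)}\|\tilde F\{\bA\}\|_2$. In $\tilde F$, the coefficient of each $x_j$ does not change sign as $s$ runs through $[p,q]$. Hence $\tilde F\{\bA\}=\Theta_\tau(\tilde F)$ for some $\tau\in\{-1,1\}^d$, and Lemma~\ref{lem:poisson} applies with $i=0$.

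(b) Let $r=\lceil\sqrt n\rceil$. Split $F$ with the $2r+1$ hat functions of half-width $1/r$ centered at the points $p+i/r$, $|i|\le r$. The frequencies of piece $i$ lie in an interval $I_i\subset[p-1,p+1]$ of length at most $2/r$. If $n_i$ points $s_j$ are interior to $I_i$, then $\sum_in_i\le2n$. Put $q_i=\max\{1,\lceil n_i/r\rceil\}$, and split piece $i$ again with at most $2q_i+1$ hat functions of half-width $1/(rq_i)$. By (a), each resulting piece contributes at most $e^4$. The number of pieces is at most $\sum_i(3+2n_i/r)\le c\sqrt n$.

(c) The functions $\rho_p(s)e^{-2(s-s_j)}$ and $(1-\rho_p(s))e^{2(s-s_j)}$ have norm at most $c$ in $H^1(\R)$. They are therefore Fourier transforms of measures of norm at most $c$. The first measure represents $F_{\rho_p}$ on $\re x_j=-1$ by the values of $F$ on $\re x_j=1$. The second represents $F-F_{\rho_p}$ on $\re x_j=1$ by the values of $F$ on $\re x_j=-1$. So $F_{\rho_p}$ is bounded by $c$ on both lines, and the three lines theorem in the variable $x_j$ completes the proof.
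\end{proof}

\begin{lemma}\label{lem:defect}
Let $U(u)=e^{uG}$ with $G+G^*$ negative semidefinite. Let $b_s$ be finitely many matrices, indexed by numbers $s\in[0,\ell]$, that commute with $G$ and $G^*$ and satisfy $\|\sum_sb_se^{\ii st}\|_2\le\gamma$ for all real $t$. Then, for every vector $w$, the vector $y=\sum_sb_sU(s)w$ satisfies
\[
 \|(I-U(1)^*U(1))y\|_2^2\le\gamma^2\big(\|w\|_2^2-\|U(\ell+1)w\|_2^2\big).
\]
\end{lemma}

\begin{proof}
With $D=(-G-G^*)^{1/2}$, every vector $z$ satisfies
\[
 \|z\|_2^2-\|U(u)z\|_2^2=\int_0^u\|DU(t)z\|_2^2\dd t .
\]
Let $\phi(t)=DU(t)w$ on $[0,\ell+1]$, and $\phi(t)=0$ elsewhere. For $t\in[0,1]$ we have $DU(t)y=\sum_sb_s\phi(t+s)$. By Plancherel's theorem,
\[
 \|y\|_2^2-\|U(1)y\|_2^2\le\gamma^2\int_\R\|\phi(t)\|_2^2\dd t=\gamma^2\big(\|w\|_2^2-\|U(\ell+1)w\|_2^2\big).
\]
It remains to note that $0\le I-U(1)^*U(1)\le I$.
\end{proof}

\begin{theorem}\label{thm:sharp}
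Let $W(A_j)\subset\St$ and $a\in\R^d$. Every bounded analytic matrix-valued function $F(x)=e^{a\cdot x}g(x_1+\cdots+x_d)$ on $\St^d$ satisfies
\[
 \|F\{\bA\}\|_2\le c\sqrt d\,\|F\|_{\St^d}.
\]
No constant smaller than $\sqrt{d+1}$ is valid for all $a$, even for scalar $g$.
\end{theorem}

\begin{proof}
The last claim follows by applying Lemma~\ref{lem:signs} to $\lambda$ times the vectors~\eqref{eq:stair} and letting $\lambda\to\infty$, $\varepsilon\to0$. For the upper bound, let $F$ be as in~\eqref{eq:weighted} with $\|F\|_{\St^d}\le1$.

\emph{Blocks.} For an integer $p$ let $n_p$ be the number of $j$ with $|s_j-p|<1$, and call $p$ occupied if $n_p>0$. Note that $\sum_pn_p\le2d$. We group the partition of unity $\sum_p\Lambda(s-p)=1$ into blocks. Each occupied integer $p$ forms one block, with multiplier $\Lambda(s-p)$ supported in $[p-1,p+1]$. Each maximal run $p,\ldots,q$ of unoccupied integers forms one block, with multiplier $\rho_{p-1}-\rho_q$ supported in $[p-1,q+1]$. No $s_j$ is interior to the latter interval. For the two unbounded runs, one of the two ramps is replaced by $1$ or $0$. By Lemma~\ref{lem:blocks}(c) and (a), these two runs contribute at most $c$ to $\|F\{\bA\}\|_2$, and we discard them.

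Number the remaining blocks consecutively from left to right. Denote their multipliers by $\chi_\alpha$ and their supports by $[l_\alpha,r_\alpha]$, and put $F_\alpha=F_{\chi_\alpha}$. There are at most $4d$ blocks, and
\begin{equation}\label{eq:overlap}
 l_{\alpha+1}\ge l_\alpha+1,\qquad l_{\alpha+2}\ge r_\alpha .
\end{equation}
Lemma~\ref{lem:blocks} gives $\|F_\alpha\{\bA\}\|_2\le\gamma_\alpha$, where $\gamma_\alpha=c\sqrt{n_p}$ for an occupied integer $p$ and $\gamma_\alpha=c$ for a run. In particular,
\begin{equation}\label{eq:gamma}
 \sum_\alpha\gamma_\alpha^2\le cd .
\end{equation}
The same bound $\gamma_\alpha$ holds if some variables $x_j$ with $s_j\notin(l_\alpha,r_\alpha)$ are frozen at points of $\overline\St$ and the matrices $A_j$ are inserted for the others. Indeed, freezing variables preserves the form~\eqref{eq:weighted}, and it neither creates frequencies nor increases the supremum.

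Fix a unit vector $v$ and put $y_\alpha=F_\alpha\{\bA\}v$. We have to show that $\|\sum_\alpha y_\alpha\|_2\le c\sqrt d$. For $u\ge0$, the matrices $X_j^\pm(u)=e^{-u}e^{\pm u\hat A_j}$ are contractions. Identity factors on the coefficient space are omitted from the notation. Define
\[
 U_\alpha(u)=\prod_{j:\,s_j\le l_\alpha}X_j^+(u),\qquad V_\alpha(u)=\prod_{j:\,s_j\ge r_\alpha+1}X_j^-(u),
\]
and $U_\alpha=U_\alpha(1)$, $V_\alpha=V_\alpha(1)$, $C_\alpha=U_\alpha V_\alpha^*$. Since $U_\alpha$ and $V_\alpha$ act on different Kronecker factors,
\begin{equation}\label{eq:split}
 y_\alpha=C_\alpha^*C_\alpha y_\alpha+(I-U_\alpha^*U_\alpha)y_\alpha+U_\alpha^*U_\alpha(I-V_\alpha V_\alpha^*)y_\alpha .
\end{equation}
We estimate the sum over $\alpha$ of each of the three terms.

\emph{First term.} Let $\alpha<\beta$. Every $j$ with $r_\alpha+1\le s_j\le l_\beta$ contributes the factor $X_j^+(1)X_j^-(1)=e^{-2}I$ to $C_\beta C_\alpha^*$, and the remaining factors are contractions. By~\eqref{eq:overlap}, the supports of the blocks $\alpha+3,\ldots,\beta-2$ lie in $[r_\alpha+1,l_\beta]$. No two consecutive blocks are runs, and each $s_j$ is counted by at most two occupied integers. So there are at least $(\beta-\alpha-5)/4$ such $j$. It follows that $\|C_\beta C_\alpha^*\|_2\le ce^{-|\beta-\alpha|/2}$ for all $\alpha,\beta$. As in the Cotlar--Stein lemma, this and~\eqref{eq:gamma} give
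\[
 \Big\|\sum_\alpha C_\alpha^*C_\alpha y_\alpha\Big\|_2^2\le c\sum_{\alpha,\beta}e^{-|\beta-\alpha|/2}\gamma_\alpha\gamma_\beta\le cd .
\]

\emph{Second term.} This term vanishes if no $s_j$ is at most $l_\alpha$, so assume that there is one. Let $B(u)=\prod_jX_j^+((u-s_j)_+)$. The function $\varphi(u)=\|B(u)v\|_2^2$ is nonincreasing and takes values in $[0,1]$. For $s_j\le l_\alpha\le s$ we have
\[
 e^{(s-s_j)\hat A_j}=e^{s-s_j}X_j^+(s-l_\alpha)X_j^+(l_\alpha-s_j),
\]
and therefore
\[
 y_\alpha=\sum_sb_sU_\alpha(s-l_\alpha)B(l_\alpha)v,\qquad
 b_s=\chi_\alpha(s)f_s\otimes\prod_{s_j\le l_\alpha}e^{s-s_j}\prod_{s_j>l_\alpha}e^{(s-s_j)\hat A_j}.
\]
The matrices $b_s$ and $U_\alpha(u)$ act on different factors. Up to a scalar of modulus one, $\sum_sb_se^{\ii st}$ is the value of $F_\alpha$ when the variables with $s_j\le l_\alpha$ are frozen, one at $1+\ii t$ and the others at $1$. Its norm is thus at most $\gamma_\alpha$. Moreover, $B(r_\alpha+1)$ is a contraction times $U_\alpha(r_\alpha-l_\alpha+1)B(l_\alpha)$. Lemma~\ref{lem:defect} with $\ell=r_\alpha-l_\alpha$ therefore yields
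\[
 \|(I-U_\alpha^*U_\alpha)y_\alpha\|_2^2\le\gamma_\alpha^2\big(\varphi(l_\alpha)-\varphi(r_\alpha+1)\big).
\]
By~\eqref{eq:overlap}, $l_{\alpha+3}\ge r_\alpha+1$, so the differences on the right add up to at most $3$. The Cauchy--Schwarz inequality and~\eqref{eq:gamma} give
\[
 \sum_\alpha\|(I-U_\alpha^*U_\alpha)y_\alpha\|_2\le c\sqrt d .
\]

\emph{Third term.} Again we may assume that some $s_j$ is at least $r_\alpha+1$. Let $\tilde B(u)=\prod_jX_j^-((s_j-u)_+)$. The function $\tilde\varphi(u)=\|\tilde B(u)v\|_2^2$ is nondecreasing and takes values in $[0,1]$. For $s_j\ge r_\alpha+1$ write $s_j-s=1+(r_\alpha-s)+(s_j-r_\alpha-1)$. This gives $y_\alpha=V_\alpha\tilde y_\alpha$ with
\[
 \tilde y_\alpha=\sum_s\tilde b_sV_\alpha(r_\alpha-s)\tilde B(r_\alpha+1)v .
\]
Here $\tilde b_s$ is defined like $b_s$, but with the variables satisfying $s_j\ge r_\alpha+1$ frozen at $-1$. As before, $\|\sum_s\tilde b_se^{\ii st}\|_2\le\gamma_\alpha$, and $\tilde B(l_\alpha)$ is a contraction times $V_\alpha(r_\alpha-l_\alpha+1)\tilde B(r_\alpha+1)$. Since $(I-V_\alpha V_\alpha^*)y_\alpha=V_\alpha(I-V_\alpha^*V_\alpha)\tilde y_\alpha$, Lemma~\ref{lem:defect} yields
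\[
 \|(I-V_\alpha V_\alpha^*)y_\alpha\|_2^2\le\gamma_\alpha^2\big(\tilde\varphi(r_\alpha+1)-\tilde\varphi(l_\alpha)\big).
\]
These differences also add up to at most $3$. Hence the third term in~\eqref{eq:split} contributes at most $c\sqrt d$ as well.
\end{proof}

Because Theorem~\ref{thm:sharp} is matrix-valued, it can be iterated in the manner of~\cite{CK}. Suppose that $z_1,\ldots,z_r$ are the sums of disjoint groups of $d_1,\ldots,d_r$ variables. The best constant on $\St^d$ for the functions $e^{a\cdot x}g(z_1,\ldots,z_r)$, $a\in\R^d$, then lies between $\prod_i\sqrt{d_i+1}$ and $c^r\prod_i\sqrt{d_i}$. The lower bound is obtained by multiplying the examples for the individual groups.

\section{Application to polynomials of bounded degree}\label{sec:poly}

Let $D_{n,k}$ be the smallest constant that can replace $2^d$ in~\eqref{eq:ck} for all $d$, all matrices $A_j$, and all $F(x)=g(Lx)$, where $L\in\C^{k\times d}$ is arbitrary and $g$ is a scalar polynomial of total degree at most $n$. Starke's observation gives $D_{n,1}\le2$. For $k\ge2$ the constant is finite, but it grows like a power of $n$ whose exponent is proportional to $k$. We have not tried to optimize the exponents. The upper bound uses the Weyl calculus~\cite{Anderson} and does not depend on the Kronecker structure.

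\begin{theorem}\label{thm:poly}
For $k\ge2$ and $n\ge1$,
\[
 (cn/k)^{(k-1)/9}\le D_{n,k}\le\big(e+4en^2/k\big)^k .
\]
\end{theorem}

\begin{proof}
For the lower bound let $r=k-1$ and $m\ge1$. Take $A$ and $F$ from Corollary~\ref{cor:example} with $d=m$, and let $\mathcal F$ be the product of $r$ copies of $F$ in disjoint groups of variables $x_{i,1},\ldots,x_{i,m}$. Then
\[
 \|\mathcal F\{A,\ldots,A\}\|_2\ge(\sqrt{m+1}/2)^r,\qquad\|\mathcal F\|_{W(A)^{rm}}\le2.2^r .
\]
The function $\mathcal F$ is a sum of $(m+1)^r$ exponentials $e^{\xi\cdot x}$ with coefficients of modulus at most $1$. Each $\xi\cdot x$ is a combination of $k$ forms, namely the $r$ sums $\sum_jx_{i,j}$ and $\sum_{i,j}(2j-1)x_{i,j}$. Both on $W(A)^{rm}$ and at the matrices, $\xi\cdot x$ has norm at most $\varrho=2rm^2\|A\|_2\le crm^{9/2}$.

Replace each exponential by its Taylor polynomial of degree $\nu=\lceil8\varrho\rceil+r(m+1)+1$. In both cases the error per term is at most $\sum_{q>\nu}(e\varrho/q)^q\le2^{-\nu}$, so the total error is at most $2^{-r-1}$. We obtain a polynomial in $k$ forms, of degree $\nu\le c_1km^{9/2}$ with an absolute constant $c_1$, which shows that
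\[
 D_{\nu,k}\ge\tfrac14(\sqrt{m+1}/4.4)^r .
\]
For $n\ge c_1k$ choose $m=\lfloor(n/(c_1k))^{2/9}\rfloor$. For smaller $n$ the claim follows from $D_{n,k}\ge1$.

For the upper bound let $M_i=\sum_jL_{ij}\hat A_j$, so that $F\{\bA\}=g(M_1,\ldots,M_k)$. For every unit vector $v$, the point $(v^*M_iv)_{i=1}^k$ lies in the compact convex set $Z_0=L(W(A_1)\times\cdots\times W(A_d))$. Let $Z$ be a compact convex neighborhood of $Z_0$. It suffices to prove the bound with $\|g\|_Z$ in place of $\|g\|_{Z_0}$.

Identify $\C^k$ with $\R^{2k}$, and write $M_i=H_{2i-1}+\ii H_{2i}$ with Hermitian matrices $H_1,\ldots,H_{2k}$. For $\zeta\in\C^{2k}$ we have
\[
 \|e^{\ii\zeta\cdot H}\|_2\le\max_{z\in Z_0}e^{-\im\zeta\cdot z}.
\]
By the Paley--Wiener--Schwartz theorem, there is a matrix-valued distribution $\mathcal W$ supported in $Z_0$ with $\mathcal W(e^{\ii\zeta\cdot z})=e^{\ii\zeta\cdot H}$ for all $\zeta$. In particular, $\mathcal W$ maps $e^{\ell\cdot z}$ to $e^{\ell\cdot M}$ for every complex linear form $\ell$ on $\C^k$. The $M_i$ commute, so differentiation in $\ell$ gives $\mathcal W(g)=g(M)$. For real $\zeta$ the matrix $e^{\ii\zeta\cdot H}$ is unitary. Hence $\|g(M)\|_2\le\int|\hat\phi|$ whenever $\phi(z)=\int\hat\phi(\zeta)e^{\ii\zeta\cdot z}\dd\zeta$ has compact support and equals $g$ on $Z$. If $\phi$ is not smooth, mollify it with a radial kernel; this does not change $g$.

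Let $B$ be the convex hull of the points $e^{\ii\theta}(w-w')$ with $w,w'\in Z$ and $\theta\in\R$, and let $\delta>0$. Denote volume by $|\cdot|$. By the mean value property,
\[
 \phi=(g1_{Z+\delta B})*1_{\delta B}/|\delta B|
\]
equals $g$ on $Z$. The set $Z$ lies in a translate of $B$, so Plancherel's theorem and the Cauchy--Schwarz inequality give
\[
 \|g(M)\|_2\le\Big(\frac{|Z+\delta B|}{|\delta B|}\Big)^{1/2}\|g\|_{Z+\delta B}\le(1+1/\delta)^k\|g\|_{Z+\delta B}.
\]
For $z,w\in Z$, Markov's inequality on the segment $[z,w]$ bounds the directional derivative $\partial_{w-z}g(z)$ by $2n^2\|g\|_Z$. By complex linearity in the direction, $\|\partial_bg\|_Z\le4n^2\|g\|_Z$ for all $b\in B$. Iterating this estimate in the Taylor series yields $\|g\|_{Z+\delta B}\le e^{4n^2\delta}\|g\|_Z$. The choice $\delta=k/(4n^2)$ completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Anderson}
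{\sc R.~F.~V. Anderson}, {\em The Weyl functional calculus}, J. Funct. Anal., 4 (1969), pp.~240--267.

\bibitem{Arveson}
{\sc W.~Arveson}, {\em Subalgebras of $C^*$-algebras III: Multivariable operator theory}, Acta Math., 181 (1998), pp.~159--228.

\bibitem{Cover}
{\sc T.~M. Cover}, {\em Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition}, IEEE Trans. Electron. Comput., EC-14 (1965), pp.~326--334.

\bibitem{CD}
{\sc M.~Crouzeix and B.~Delyon}, {\em Some estimates for analytic functions of strip or sectorial operators}, Arch. Math. (Basel), 81 (2003), pp.~559--566.

\bibitem{CK}
{\sc M.~Crouzeix and D.~Kressner}, {\em A bivariate extension of the Crouzeix--Palencia result with an application to Fr\'echet derivatives of matrix functions}, arXiv:2007.09784, 2020.

\bibitem{CP}
{\sc M.~Crouzeix and C.~Palencia}, {\em The numerical range is a $(1+\sqrt2)$-spectral set}, SIAM J. Matrix Anal. Appl., 38 (2017), pp.~649--655.

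\bibitem{Jin}
{\sc S.~Jin}, {\em The numerical range is a $2$-spectral set}, Preprints.org, 2026, \url{https://doi.org/10.20944/preprints202607.1919.v4}.

\bibitem{LS}
{\sc E.~Lorist and F.~L. Schwenninger}, {\em A solution to Crouzeix's conjecture}, arXiv:2608.03841, 2026.

\bibitem{Lusky}
{\sc W.~Lusky}, {\em On the isomorphism classes of weighted spaces of harmonic and holomorphic functions}, Studia Math., 175 (2006), pp.~19--45.

\bibitem{OpenAI}
{\sc OpenAI}, {\em A direct proof of the complete Crouzeix inequality}, preprint, September 26, 2026, \url{https://github.com/openai/math}.

\bibitem{PPT}
{\sc S.~Pal, J.~E. Pascoe, and N.~Tomar}, {\em Spectral constants for the quantum annulus}, arXiv:2601.17560, 2026.

\bibitem{PT}
{\sc M.~Putinar and G.~Tsikalas}, {\em A general framework for universal bounds on the analytic functional calculus}, arXiv:2611.01503, 2026.

\bibitem{RS}
{\sc T.~Ransford and F.~L. Schwenninger}, {\em Remarks on the Crouzeix--Palencia proof that the numerical range is a $(1+\sqrt2)$-spectral set}, SIAM J. Matrix Anal. Appl., 39 (2018), pp.~342--345.

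\bibitem{Sallee}
{\sc G.~T. Sallee}, {\em Polytopes, valuations, and the Euler relation}, Canad. J. Math., 20 (1968), pp.~1412--1424.

\bibitem{Starke}
{\sc G.~Starke}, {\em Fields of values and the ADI method for nonnormal matrices}, Linear Algebra Appl., 180 (1993), pp.~199--218.

\bibitem{Tsikalas}
{\sc G.~Tsikalas}, {\em A note on a spectral constant associated with an annulus}, Oper. Matrices, 16 (2022), pp.~95--99.

\end{thebibliography}

\end{document}
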